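# Minimax Estimation of the Erasure Entropy of Noisy Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how fast erasure entropy can be estimated from $n$ letters of a noisy source. The sources are stationary ergodic outputs of a fixed finite memoryless channel with positive transition probabilities and nonzero capacity. Their word frequencies obey a variance bound of order $1/n$, and adjacent blocks of length $m$ share at most $\Phi(m)$ nats. For $\Phi(m)=Km^\beta$, the minimax error has order $(\log n)^{\beta-1/2}\sqrt{\log\log n}$ if $0<\beta<1/2$, and does not vanish if $\beta\ge1/2$. Under mild monotonicity conditions on $\Phi$, we find the minimax order in general and show that uniform consistency is possible if and only if $\int^\infty\Phi(m)m^{-3/2}\sqrt{\log\log m}\,dm<\infty$. Bidirectional context-tree weighting (CTW) attains the minimax order. Without the noise assumption, we show on a four-letter alphabet that no rate of $\psi$-mixing guarantees any rate of estimation.

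**Index Terms**—Context-tree weighting, erasure entropy, Hilberg's law, minimax lower bounds, mixing, random coding.

## I. INTRODUCTION

Verdú and Weissman [1] associate with random variables $Z_1^n$ on a finite alphabet $\mathcal A$ the quantity
$$H^-(Z_1^n)\triangleq\sum_{i=1}^nH(Z_i\mid Z_1^{i-1},Z_{i+1}^n).$$
For a stationary process $\mathbf Z$, they show that $H^-(Z_1^n)/n$ converges to the erasure entropy $H^-(\mathbf Z)=H(Z_0\mid Z_{-\infty}^{-1},Z_1^\infty)$. This is also the decreasing limit of
$$H_\ell^-(\mathbf Z)\triangleq H(Z_0\mid Z_{-\ell}^{-1},Z_1^\ell).$$

Yu and Verdú [2] adapted CTW [3] to two-sided contexts. They proved that their symmetric depth-$\ell$ estimators converge to $H_\ell^-$ for every stationary ergodic source, and that their unbounded-depth estimator is asymptotically at most $H^-$. They give no rate of convergence to $H^-$. We ask what rates are possible.

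For Shannon's entropy rate, the error of a finite window is controlled by $\mathsf I(m)\triangleq I(Z_1^m;Z_{m+1}^{2m})$ through the identity
$$\frac{H(Z_1^m)}m-H(\mathbf Z)=\sum_{k\ge0}\frac{\mathsf I(2^km)}{2^{k+1}m}.$$
Suppose that $\mathsf I(m)\le Km^\beta$ with $\beta<1$, and that word frequencies converge quickly. Then blocks of length $c\log n$ estimate $H(\mathbf Z)$ with error $O((\log n)^{\beta-1})$. Erasure entropy behaves differently.

- Theorem 1 concerns outputs of a channel with positive transition probabilities, the setting in which bidirectional models are used for denoising [4]. We assume $\mathsf I\le\Phi$, with $\Phi$ growing regularly and more slowly than $\sqrt m$, and a variance bound on word frequencies. The theorem gives the minimax error up to constants, and shows that an estimator of [2] attains it. The critical exponent is $1/2$ instead of $1$. The exact boundary is an integral test like that of Kolmogorov and Erdős for the law of the iterated logarithm [5].
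- Theorem 2 drops the noise assumption. On four letters, every estimator converges more slowly than any prescribed rate on some source that is $\psi$-mixing at any prescribed speed.

It has long been known that erasure entropy can vanish while entropy is positive [6], even under strong mixing [7]; see also [8]. These results are not about estimation. Slow-rate theorems for entropy and redundancy appear in [9], [10], and we use their diagonal method. They concern unrestricted ergodic sources or infinite alphabets. We know of no earlier minimax lower bound for erasure entropy over the classes considered here.

Several tools are borrowed. Differentiating information with respect to the noise level underlies the area theorem [11], and is used together with Russo's formula [12]. Comparisons of information across noise levels also appear in recent work on diffusion models [13]. Our lower bound uses channel resolvability [14], in the Jensen form of [15], and threshold decoding in the $\sqrt N$ window around capacity [16]. Its main new element is a way of nesting codes of all dyadic lengths so that their effects on erasure entropy add, while $\mathsf I(m)$ is affected only by codes of length $O(m)$.

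Section II defines the estimator and the source classes. Section III constructs the nested codes. Section IV proves the minimax theorem, Section V treats mixing sources, and Section VI discusses scope.

Logarithms are natural, $q=|\mathcal A|$, and $\mathrm{TV}$ denotes total variation distance. We use McDiarmid's inequality [17], which includes Hoeffding's: if a function $f$ of independent variables changes by at most $c_i$ when the $i$th variable changes, then $\Pr(f-\mathbb Ef\ge v)\le\exp(-2v^2/\sum c_i^2)$.

## II. THE ESTIMATOR AND THE SOURCE CLASSES

### A. One-Pass Symmetric Basic CTW

Give each of the $n'=n-2\ell$ interior positions $i$ the context $(z_{i-1},z_{i+1}),\dots,(z_{i-\ell},z_{i+\ell})$. At a node $s$ of the resulting $q^2$-ary tree, let $P_e^s$ be the Krichevsky–Trofimov (KT) probability of the letters seen there. Put $P_w^s=P_e^s$ at depth $\ell$. At other nodes put $P_w^s=\frac12P_e^s+\frac12\prod_{s'}P_w^{s'}$, with the product over the children. The estimator of [2] is
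$$\hat H_{\ell,n}\triangleq-\frac1{n'}\log P_w^{\rm root}.$$

Let $\tilde H_{\ell,n}$ be the plug-in estimate of $H^-_\ell$ from the same positions. The root probability is a mixture over trees, in which the full tree has weight at least $2^{-q^{2\ell}}$. Each KT probability lies between the maximum likelihood and $n^{-C}$ times the maximum likelihood. Hence
$$0\le\hat H_{\ell,n}-\tilde H_{\ell,n}\le Cq^{2\ell}(\log n)/n'.\tag{1}$$

### B. Noisy Sources

Fix a memoryless channel $W$ with a finite input alphabet and output alphabet $\mathcal A$. Assume that its rows are not all equal and that
$$\delta\triangleq\min_{x,z}W(z|x)>0.$$
Put $\Lambda=\log(1/\delta)$. Any output law $Q$ on $N$ letters satisfies $Q(z)\ge\delta^N$, and changing one letter of $z$ changes $\log Q(z)$ by at most $\Lambda$. The first property implies that the entropies of two such laws differ by at most $\Lambda N$ times their total variation distance.

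For $\Phi:[1,\infty)\to(0,\infty)$, let $\mathcal C(\Phi)$ consist of the outputs $\mathbf Z$ of $W$, with stationary ergodic input, that satisfy
$$\mathsf I(m)\le\Phi(m)\quad\text{for all }m\ge1,\tag{2}$$
$$\operatorname{Var}\Big[\frac1n\sum_{i=1}^nf(Z_i^{i+k-1})\Big]\le\frac{k^3}n\quad\text{for all }k,n\ge1,\ f:\mathcal A^k\to[0,1].\tag{3}$$
Condition (3) ensures that the difficulty does not come from slowly converging frequencies. Memoryless outputs satisfy both conditions. The minimax error is
$$R_n(\Phi)\triangleq\inf_{T:\mathcal A^n\to\mathbb R}\ \sup_{\mathbf Z\in\mathcal C(\Phi)}\mathbb E\,|T(Z_1^n)-H^-(\mathbf Z)|.$$

Call $\Phi$ *admissible* if $\Phi(m)/m^\alpha$ is nondecreasing for some $\alpha>0$, and $\Phi(m)/\sqrt m$ is nonincreasing with limit zero. Define
$$N_j=2^j,\qquad\epsilon_j=\frac{\Phi(N_j)}{\sqrt{N_j}},\qquad\rho(x)=\min\Big\{1,\sum_{j:\,N_j\ge x}\epsilon_j\sqrt{\log(e+1/\epsilon_j)}\Big\}.$$

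In Sections III and IV, $\Phi$ is admissible unless stated otherwise, and positive constants $c,C$ depend only on $W$ and $\Phi$. Since $\epsilon_j/\sqrt2\le\epsilon_{j+1}\le\epsilon_j$, we have, for $x\ge1$,
$$\rho(2x)\ge\rho(x)/3,\qquad\rho(x)\ge c/\sqrt x.\tag{4}$$

## III. NESTED RANDOM CODES

The construction is guided by the following heuristic. A random code of length $N$, with rate slightly above the mutual information, can be decoded with a small probability $g$. When it can, an erased output letter becomes easier to predict. Yet the output differs from a memoryless one by only about $g\sqrt{N/\log(1/g)}$ nats. We use one such code at each scale.

### A. Construction

Choose two input letters with different rows. Let $P_0$ be uniform on them, with output law $Q_0$ and mutual information $I_0\in(0,\log2]$. Put
$$\omega=I_0/6,\qquad\gamma=\omega/(3+3\log q).$$
A constant $\kappa\in(0,1)$ will be fixed in Lemma 2. Throughout, $j_0$ is sufficiently large in terms of $W$, $\Phi$ and $\kappa$, and $j_1\ge j_0$ is finite.

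We build random input laws $P_j$ on words of length $N_j$, with output laws $Q_j$. For $j<j_0$, let $P_j=P_0^{\otimes N_j}$. For $j=j_0,\dots,j_1$, perform the following steps, writing
$$N=N_j,\qquad\epsilon=\epsilon_j,\qquad L=\log(1/\epsilon),\qquad P=P_{j-1}^{\otimes2},\qquad Q=Q_{j-1}^{\otimes2}.$$

*1) Step 1: Choose a threshold.* Define
$$d(x)=D(W^N(\cdot|x)\|Q)\in[0,\Lambda N],\qquad\zeta(x;z)=\log\frac{W^N(z|x)}{Q(z)}-d(x).$$
Let $X\sim P$ have output $Z$, and write $\zeta=\zeta(X;Z)$. Given $X$, the variable $\zeta$ has mean zero and changes by at most $2\Lambda$ when one output letter changes. Therefore
$$\Pr(\zeta>v\mid X)\le e^{-v^2/(2\Lambda^2N)},\qquad v\ge0.\tag{5}$$

Step 3 will ensure that $\mathbb E\,d(X)\ge NI_0/2$. Hence $d(X)\ge NI_0/4$ with probability at least $I_0/(4\Lambda)$. Call the set $A_t=\{x:\lfloor d(x)\rfloor=t\}$ *heavy* if $t\ge NI_0/5$ and $P(A_t)\ge N^{-2}$. There are at most $\Lambda N+1$ nonempty sets $A_t$, so the union $G$ of the heavy ones has $P(G)\ge I_0/(5\Lambda)$.

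Consider
$$F(v)=\mathbb E[1_G(X)(\zeta-v)_+].$$
Jensen's inequality gives $F(-\sqrt N)\ge P(G)\sqrt N$. Let $v_1$ be the first point after $-\sqrt N$ at which $F=\epsilon^{1/4}\sqrt N$. Integrating (5) shows that $v_1\le C\sqrt{NL}$. Moreover,
$$\int_{-\sqrt N}^{v_1}\frac{\Pr(X\in G,\ \zeta>v)}{F(v)}\,dv=\log\frac{F(-\sqrt N)}{F(v_1)}\ge\frac L5.$$
We can therefore choose $u\in[-\sqrt N,v_1]$ such that
$$\pi\triangleq\Pr(X\in G,\ \zeta>u)\ge cF(u)\sqrt{L/N},\qquad F(u)\ge\epsilon^{1/4}\sqrt N.$$
Set $p=\kappa\Phi(N)/F(u)$. Then
$$p\le\epsilon^{3/4},\qquad p\pi\ge c\kappa\,\epsilon\sqrt L.\tag{6}$$

*2) Step 2: Draw the code.* For each heavy $A_t$, draw a list of
$$M_t=\lceil P(A_t)e^{t+u}/N^2\rceil$$
independent words from $P(\cdot|A_t)$. The number inside the ceiling exceeds one. Thus $w_t\triangleq P(A_t)/M_t$ satisfies
$$\tfrac12N^2e^{-t-u}\le w_t\le N^2e^{-t-u}\le e^{-\omega N}.\tag{7}$$

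To sample from $P_j$, draw a word from $P$ and toss a coin that shows heads with probability $p$. If it shows heads and the word lies in a heavy $A_t$, replace the word by a uniformly chosen entry of list $t$.

Let $\mathcal F_j$ denote all the lists up to level $j$. Then
$$\mathbb E[P_j\mid\mathcal F_{j-1}]=P,\qquad\mathrm{TV}(P_j,P)\le p.\tag{8}$$

*3) Step 3: Check the code.* Call level $j$ *regular* if the following three conditions hold.

- (R1) On every set of at most $\gamma N$ coordinates, the marginals of $Q_j$ and $Q$ are within $e^{-\gamma N}$ in total variation.
- (R2) For every $k$, the value of $I(Z_1^k;Z_{k+1}^N)$ under $Q_j$ exceeds its value under $Q$ by at most $2\kappa\Phi(N)+1$.
- (R3) The value of $I(X;Z)$ under $P_j$ is at least its value under $P$ minus $2\kappa\Phi(N)+1$.

If a level is not regular, use empty lists and $p=0$ at all higher levels. If all levels below $j$ are regular, (R3) gives
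$$\frac{\mathbb E\,d(X)}N\ge I_0-\sum_{i\ge j_0}\frac{2\Phi(N_i)+1}{N_i}\ge\frac{I_0}2,$$
as required in Step 1.

Finally, let $\mathbf Z^{(j)}$ be a concatenation of independent $Q_j$-blocks, shifted by a uniform random phase. For fixed lists, it is the output of $W$ with a stationary ergodic input.

### B. Properties of One Level

*Lemma 1:* Condition on $\mathcal F_{j-1}$, and suppose that all lower levels are regular.

(a) Level $j$ is regular with probability at least $1-e^{-N}$.

(b) For each fixed $z$, the expected number of list entries $x$ with $\zeta(x;z)>u-2\Lambda$ is at most $2e^{2\Lambda}N^{-2}$.

*Proof:* For (b), use (7) and bound the indicator by an exponential. The expected number is at most
$$\sum_{t\text{ heavy}}\frac1{w_t}\sum_{x\in A_t}P(x)\frac{W^N(z|x)}{Q(z)}e^{-t-u+2\Lambda}\le\frac{2e^{2\Lambda}}{N^2}.$$

For (a), we first bound $\mathbb E\,D(Q_j\|Q)=\mathbb E\log[Q_j(Z)/Q(Z)]$. Condition on the transmitted word $X$, on $Z$, and on the list entry used, if any. Now average $Q_j(Z)$ over the remaining entries. The result is $Q(Z)$ if no entry was used, and at most $Q(Z)+w_tW^N(Z|X)$ if an entry of list $t$ was used. Jensen's inequality and (7) give
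$$\mathbb E\,D(Q_j\|Q)\le p\,\mathbb E\big[1_G(X)\log(1+N^2e^{\zeta-u+1})\big]\le p\big(F(u)+\log(1+eN^2)\big).$$
Since $F(u)\ge cN^{3/8}$, this is at most $2pF(u)=2\kappa\Phi(N)$.

Let $Q',Q''$ be the marginals of $Q$ on the two sides of a cut. Then
$$I_{Q_j}(Z_1^k;Z_{k+1}^N)\le D(Q_j\|Q)+\mathbb E_{Q_j}\log\frac Q{Q'Q''},\qquad I_{P_j}(X;Z)=\mathbb E_{P_j}d-D(Q_j\|Q).$$
By (8), conditions (R2) and (R3) hold in expectation, with one nat to spare.

Changing one entry of list $t$ moves $P_j$ by at most $w_t$ in total variation. It therefore changes each of these informations by at most $CNw_t$. Also, $\sum_tM_tw_t^2\le e^{-\omega N}$. By McDiarmid's inequality, each of the at most $N$ inequalities in (R2) and (R3) fails with probability at most $\exp(-ce^{\omega N}/N^2)$.

Similarly, each of the at most $(q+1)^N$ marginal probabilities of $Q_j$ is within $e^{-\omega N/3}$ of its mean, except with probability $2\exp(-2e^{\omega N/3})$. This gives (R1), because $q^{\gamma N}e^{-\omega N/3}=e^{-\gamma N}$. A union bound finishes the proof. ∎

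### C. Membership in the Class

*Lemma 2:* The constant $\kappa$ can be chosen so that, for all sufficiently large $j_0$ and all $j_1\ge j_0$, we have $\mathbf Z^{(j_1)}\in\mathcal C(\Phi)$ whenever all levels are regular.

*Proof:* Put $\eta_j=N_je^{-\gamma N_j}$ for $j\ge j_0$, and $\eta_j=0$ otherwise. Note that $\sum_jN_j\eta_j\to0$ as $j_0\to\infty$. Give $\mathbf Z^{(j)}$ and $\mathbf Z^{(j-1)}$ the same phase modulo $N_j$. By (R1), their laws on any set of at most $\gamma N_j$ positions are within $\eta_j$.

To prove (2), fix $m$, and let $J\le j_1$ be the largest index with $\gamma N_J<2m$. The values of $\mathsf I(m)$ for $\mathbf Z^{(j_1)}$ and $\mathbf Z^{(J)}$ differ by at most
$$Cm\sum_{j>J}\eta_j\le C\sum_jN_j\eta_j\le\Phi(1)/3.$$
If $J<j_0$, then $\mathbf Z^{(J)}$ is memoryless and (2) follows.

Otherwise, condition on the phase, at a cost of at most $\log N_J$. Only the block containing the cut then contributes. Iterating (R2), we obtain for $\mathbf Z^{(J)}$
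$$\mathsf I(m)\le\log N_J+\sum_{j=j_0}^J(2\kappa\Phi(N_j)+1)\le C\log m+\frac{2\kappa\sqrt{2/\gamma}}{1-2^{-\alpha}}\,\Phi(m).$$
Choose $\kappa$ so that the last term is at most $\Phi(m)/3$. Here $m>\gamma N_{j_0}/2$ is large, so also $C\log m\le\Phi(m)/3$. This proves (2).

To prove (3), fix $f$ and $k$, and define $J$ as above with $m=k$. Let $c_j(i)$ be the covariance of $f(Z_1^k)$ and $f(Z_{i+1}^{i+k})$ under $\mathbf Z^{(j)}$. The variance in (3), multiplied by $n$, is an average of partial sums $\sum_{|i|\le r}c_{j_1}(i)$.

For $|i|\ge N_j+k$, the two windows are independent given the phase. In each of these two ranges of $i$, the function $c_j$ thus has period $N_j$ and sums to zero over a period. The same holds for $c_j-c_{j-1}$. Each partial sum of either function therefore reduces to at most $4N_j+2k$ terms.

For $j>J$ we have $|c_j-c_{j-1}|\le3\eta_j$. These levels together contribute at most $18\sum_jN_j\eta_j\le1/2$. The contribution of $c_J$ is at most $(2k-1)/4$ if $J<j_0$. Otherwise it is at most $N_J+k/2\le Ck$, and $k>\gamma N_{j_0}/2$ is large. In both cases the total is at most $k^3$. ∎

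### D. The Decrease in Erasure Entropy

*Lemma 3:* For a suitable $j_1\ge j_0$, the average over the lists satisfies
$$\mathbb E\,H^-(\mathbf Z^{(j_1)})\le H(Q_0)-c\rho(N_{j_0}).$$

*Proof:* Draw the lists, and then draw one block $X\sim P_{j_1}$ with output $Z$. By (8), any one dyadic sub-block $X_B$ of length $N_j$ has conditional law $P_j$ given $\mathcal F_j$. Using the lists and threshold of level $j$, call $B$

- *solved* if $X_B$ is on a list and $\zeta(X_B;Z_B)>u$;
- *confusing* if some listed word $x\ne X_B$ has $\zeta(x;Z_B)>u-2\Lambda$.

Entries that are not transmitted are independent of $(X_B,Z_B)$ given $\mathcal F_{j-1}$. Lemma 1(b) and (6) therefore give
$$\Pr(B\text{ confusing})\le CN_j^{-2},\qquad\Pr(B\text{ solved})\le\epsilon_j^{3/4}+CN_j^{-2}\le2\epsilon_j^{3/4}.\tag{9}$$

Let $Y_j$ be the fraction of positions of a level-$j$ block that lie in a solved dyadic sub-block, counting the block itself. Put $\sigma_j=\mathbb EY_j$, so that $\sigma_j$ is nondecreasing and vanishes for $j<j_0$. We claim that
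$$\sigma_{j-1}\le\tfrac1{16}\quad\Longrightarrow\quad\sigma_j-\sigma_{j-1}\ge c\,\epsilon_j\sqrt{\log(1/\epsilon_j)}\qquad(j_0\le j\le j_1).\tag{10}$$

Use the notation of Section III-A. Let $Y'$ be the average of $Y_{j-1}$ over the two halves of the block. Then $Y_j-Y'=1\{\text{solved}\}(1-Y')$. Given $\mathcal F_{j-1}$, the transmitted word has law $P$ and is independent of the coin. The block is solved if the coin shows heads, $X\in G$, and $\zeta>u$. So, when the lower levels are regular,
$$\mathbb E[Y_j-Y'\mid\mathcal F_{j-1}]\ge\frac p2\Big(\pi-\Pr(Y'>\tfrac12\mid\mathcal F_{j-1})\Big).\tag{11}$$

Take $r=\lceil\log_2(8L)\rceil$ and $i=j-r$. Since $L=O(j)$, we have $i\ge0$. Let $Y''$ be the average of $Y_i$ over the $2^r$ sub-blocks of level $i$. There are fewer than $2^r$ blocks at the levels $l$ with $i<l<j$, and $\epsilon_l\le2^{r/2}\epsilon$ at those levels. Thus (9) and (8) give
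$$\Pr(Y'\ne Y'')\le CL^2\epsilon^{3/4},\qquad\mathrm{TV}\big(P,P_i^{\otimes2^r}\big)\le CL^2\epsilon^{3/4}.$$

Let $\mathcal E$ be the event that all levels below $j$ are regular and $\mathbb E[Y_i\mid\mathcal F_i]\le1/4$. Since $\sigma_i\le1/16$, Markov's inequality and Lemma 1(a) give $\Pr(\mathcal E)\ge1/2$. On $\mathcal E$, Hoeffding's inequality shows that $Y''>1/2$ has probability at most $e^{-2^r/8}\le\epsilon$ under $P_i^{\otimes2^r}$. Hence
$$\Pr(\mathcal E,\ Y'>\tfrac12)\le CL^2\epsilon^{3/4}.$$
Integrate (11) over $\mathcal E$ and use (6). Since $Y_j\ge Y'$ always,
$$\sigma_j-\sigma_{j-1}\ge c\kappa\,\epsilon\sqrt L-CL^2\epsilon^{3/2}.$$
This proves (10). Taking $j_1$ large enough gives $\sigma_{j_1}\ge c\rho(N_{j_0})$.

We now predict $Z_k$ from the other letters of the block. At each level, consider the dyadic block $B$ containing $k$. *Accept* a listed word $x$ if some way of filling in the missing letter of $Z_B$ makes $\zeta(x;\cdot)>u$. If any word is accepted, let $\hat x$ be the letter at position $k$ of the first one, and predict with $W(\cdot|\hat x)$. Otherwise predict with $Q_0$.

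A solved block produces an accepted word. A wrong word can be accepted only in a confusing block, and by (9) this has total probability at most $CN_{j_0}^{-2}$.

Given $X$, the lists, and the other output letters, $Z_k$ has law $W(\cdot|X_k)$. Its unconditional law is $Q_0$. Let $\Delta_0>0$ be the smaller of the two divergences $D(W(\cdot|x)\|Q_0)$. Relative to $Q_0$, a correct $\hat x$ lowers the expected logarithmic loss by at least $\Delta_0$, and a wrong one raises it by at most $\Lambda$. Conditional entropy is at most the loss of any predictor. Averaging over $k$,
$$\frac{\mathbb E\,H^-(Q_{j_1})}{N_{j_1}}\le H(Q_0)-\Delta_0\sigma_{j_1}+CN_{j_0}^{-2},\tag{12}$$
where $H^-(Q_{j_1})$ is the erasure entropy of one block for fixed lists.

Finally, each fixed-phase law of $\mathbf Z^{(j_1)}$ is ergodic under the shift by $N_{j_1}$. By the ergodic theorem, $Z_1^\infty$ identifies which of these laws is in force. Revealing the phase therefore does not change the conditional law of $Z_0$ given all other letters. It follows that $H^-(\mathbf Z^{(j_1)})=H^-(Q_{j_1})/N_{j_1}$. The lemma now follows from (12) and (4). ∎

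## IV. MINIMAX RESULTS

### A. An Inequality for Channel Outputs

*Lemma 4:* Let $Z=(U,V)$ be the output of $W$ for an arbitrary input of length $2m$, where $U$ and $V$ have length $m$. For every $\lambda\ge1$,
$$H^-(U)+H^-(V)-H^-(Z)\le C\Big[\lambda\sqrt m\,\big(I(U;V)+1\big)+me^{-\lambda^2/2}\Big].$$

*Proof:* Let $Q$ be the law of $Z$, and put
$$\varphi(z)=\log\frac{Q(u,v)}{Q_U(u)Q_V(v)}.$$
Changing one letter changes $\varphi$ by at most $2\Lambda$. Since $t\log(1/t)\le1/e$, we also have $\mathbb E|\varphi(Z)|\le I(U;V)+1$.

Factor $W$ as another channel followed by *refreshing*: each letter is independently replaced, with probability $\delta$, by a uniform letter. Let $R$ be the number of refreshed positions. Keep $\varphi$ fixed, and let $g(s)$ be its mean when the refreshing probability is $s$. Differentiating the law of the refreshed set gives
$$\delta(1-\delta)g'(\delta)=\mathbb E[(R-2m\delta)\varphi(Z)].$$

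Refreshing $Z$ again with probability $\eta$ produces $s=\delta+(1-\delta)\eta$. So, if $Z^{[i]}$ is $Z$ with letter $i$ refreshed,
$$-(1-\delta)g'(\delta)=\sum_i\mathbb E[\varphi(Z)-\varphi(Z^{[i]})].$$

Take a position $i$ in $U$. Let $\nu$ be the conditional law of $Z_i$ given the rest of $Z$, and $\nu'$ its conditional law given the rest of $U$. The $i$th term equals
$$\mathbb E\,D(\nu\|\nu')+\frac1q\sum_{a\in\mathcal A}\mathbb E\log\frac{\nu'(a)}{\nu(a)}.$$
The second part is nonnegative by Jensen's inequality, since $\nu'(a)$ is a conditional expectation of $\nu(a)$. The first part is the contribution of position $i$ to $H^-(U)+H^-(V)-H^-(Z)$. Positions in $V$ are treated in the same way. Writing $S=|R-2m\delta|$ and $f(k)=\mathbb E[\,|\varphi(Z)|\mid R=k]$, we obtain
$$H^-(U)+H^-(V)-H^-(Z)\le\mathbb E[Sf(R)]/\delta.$$

Coupling refreshed sets of consecutive sizes gives $|f(k+1)-f(k)|\le2\Lambda$. As $\mathbb ES\le\sqrt m$, it follows that $f(R)\le\mathbb E|\varphi|+2\Lambda(S+\sqrt m)$. Split the expectation at $S=\lambda\sqrt m$:
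$$\mathbb E[Sf(R)]\le(\lambda+1)\sqrt m\,\mathbb E|\varphi|+4\Lambda\,\mathbb E[S^2;\ S>\lambda\sqrt m].$$
Hoeffding's inequality gives $\Pr(S>x)\le2e^{-x^2/m}$. The last expectation is therefore at most $2m(\lambda^2+1)e^{-\lambda^2}\le Cme^{-\lambda^2/2}$. ∎

### B. The Minimax Rate

*Theorem 1:* Let $W$ have positive entries and at least two different rows, and let $\Phi$ be admissible. Put $\ell_n=\lfloor\log n/(8\log q)\rfloor$. For all sufficiently large $n$,
$$c\rho(\log n)\le R_n(\Phi)\le\sup_{\mathbf Z\in\mathcal C(\Phi)}\mathbb E\,\big|\hat H_{\ell_n,n}-H^-(\mathbf Z)\big|\le C\rho(\log n).$$

*Proof of the upper bound:* Put $h_m=H^-(Z_1^m)/m$. Lemma 4, with $m=N_j$ and $\lambda^2=2\log(e+1/\epsilon_j)$, gives
$$h_{N_j}-h_{N_{j+1}}\le C\epsilon_j\sqrt{\log(e+1/\epsilon_j)}.$$
We have $h_m\to H^-$, and $H_\ell^-\le h_m$ for $m\le\ell$. Sum over $j$, and use (4) and the trivial bound $\log q$, to get
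$$0\le H_\ell^-(\mathbf Z)-H^-(\mathbf Z)\le C\rho(\ell).\tag{13}$$

Take $\ell=\ell_n$, so that $q^{2\ell}\le n^{1/4}$. Let $\Delta$ be the $L^1$ distance between the empirical and true laws of words of length $2\ell+1$. By (3), $\mathbb E\Delta\le Cn^{-1/4}(\log n)^{3/2}$. The usual continuity bound for entropy gives $|\tilde H_{\ell,n}-H_\ell^-|\le C(\ell\Delta+\sqrt\Delta)$. Together with (1), this yields
$$\mathbb E|\hat H_{\ell,n}-H_\ell^-|\le Cn^{-1/9}.$$
Now apply (13) and (4).

*Proof of the lower bound:* Let $j_0$ be the least index with $N_{j_0}\ge(3/\omega)\log n$, and take $j_1$ from Lemma 3.

Condition on $\mathcal F_{j-1}$ and on the phase. At most $n$ level-$j$ blocks meet $[1,n]$. By (7), the probability that two of them use the same list entry is at most $n^2e^{-\omega N_j}$. Drawing each entry when it is first used couples these blocks with independent draws from $P_{j-1}^{\otimes2}$, and the coupling fails only on such a repetition.

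Sum this bound over the levels. Averaged over all lists, the law of the first $n$ letters of $\mathbf Z^{(j_1)}$ is then within
$$\sum_{j\ge j_0}n^2e^{-\omega N_j}\le2/n$$
of $Q_0^{\otimes n}$.

Let $T$ have worst-case error $R$ on $\mathcal C(\Phi)$. Truncating it to $[0,\log q]$ does not increase its error. Under $Q_0^{\otimes n}$, its mean is at least $H(Q_0)-R$.

By Lemmas 1 and 2, $\mathbf Z^{(j_1)}$ belongs to $\mathcal C(\Phi)$ except with probability $2e^{-N_{j_0}}\le2/n$. By Lemma 3, the mean of $T$ under the averaged law is thus at most $H(Q_0)-c\rho(N_{j_0})+R+C/n$. The two means differ by at most $C/n$. Therefore $2R\ge c\rho(N_{j_0})-C/n$, and (4) completes the proof. ∎

*Corollary 1:* Under the assumptions of Theorem 1, $R_n(\Phi)\to0$ if and only if
$$\int_3^\infty\frac{\Phi(m)\sqrt{\log\log m}}{m^{3/2}}\,dm<\infty.\tag{14}$$

*Proof:* By Theorem 1, $R_n\to0$ if and only if $\sum_j\epsilon_j\sqrt{\log(e+1/\epsilon_j)}$ converges. Condition (14) says that $\sum_j\epsilon_j\sqrt{\log j}$ converges.

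If the first series converges, monotonicity gives $\epsilon_j=O(1/j)$, so the second converges. Conversely, the terms of the first series with $\epsilon_j\ge j^{-2}$ are $O(\epsilon_j\sqrt{\log j})$, and the remaining terms are $O(j^{-3/2})$. ∎

For example, if an admissible $\Phi$ has order $\sqrt m/(\log m\,(\log\log m)^b)$, uniform consistency is possible exactly when $b>3/2$.

*Corollary 2:* Let $W$ be as in Theorem 1, and let $\Phi(m)=Km^\beta$ with $K>0$. If $0<\beta<1/2$, then
$$R_n(\Phi)\asymp(\log n)^{\beta-1/2}\sqrt{\log\log n}.$$
If $\beta\ge1/2$, then $\liminf_nR_n(\Phi)>0$.

*Proof:* In the first case, sum the series defining $\rho$. In the second, $\Phi$ dominates the admissible function $K\sqrt m/\log(m+e^4)$, for which $\rho\equiv1$. ∎

## V. MIXING SOURCES WITHOUT NOISE

Let $\psi(k)$ be the supremum of
$$\left|\frac{\Pr(A\cap B)}{\Pr(A)\Pr(B)}-1\right|$$
over events of positive probability $A\in\sigma(Z_{-\infty}^0)$ and $B\in\sigma(Z_k^\infty)$.

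### A. Construction

Let $(x_i)$ be independent fair bits. For $s\ge9$, call an interval $[a,b]$ an *$s$-link* if its length is at most $2^{s-2}$ and the word $x_a^b$ begins with $0^s1$, ends with $01^s$, and contains no other occurrence of either word.

Distinct $s$-links are disjoint. Indeed, if they had the same left end, the longer would contain an extra $01^s$. If one began inside the other, its opening word would end within the other, because $x_b=1$.

Left ends carry a $0$, right ends carry a $1$, and the run at either end determines $s$. Hence no position is an end of two links, even at different scales.

Put $s_0=1$ and $\ell_j=2^{s_j}$. Choose scales and positive strengths satisfying
$$s_j\ge\max\{9,\,2\ell_{j-1}+2\},\qquad\theta_1\le1/8,\qquad\theta_{j+1}\le\theta_j/2.$$
Given $x$, draw uniform signs $\xi_i$. They are independent, except that the two signs at the ends of each $s_j$-link have correlation $\theta_j$. On a finite interval $I$, the law of $(x,\xi)$ is
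$$4^{-|I|}\prod_j\ \prod_{s_j\text{-links }[a,b]\subset I}(1+\theta_j\xi_a\xi_b).\tag{15}$$

The source is $Z_i=(x_i,y_i)$, where $y_i=\xi_{i-1}\xi_i$. Let $\mu_j$ be its law when only the first $j$ scales are used, and $\mu_\infty$ its law when all are used. By (15), adding scale $s_j$ or later scales does not change the law of any word of length at most $s_j-1$.

*Lemma 5:* (a) If $2\le k\le\ell_j$ and $j\ge1$ is the least such index, then $\psi(k)\le4\theta_{j+1}$ under $\mu_\infty$ and under every $\mu_i$. Under $\mu_i$, one has $\psi(k)=0$ if $i\le j$ or $k>\ell_i$.

(b) For $j\ge1$, we have $H^-(\mu_j)=H_{\ell_j}^-(\mu_j)\le H^-(\mu_{j-1})-2^{-18}\theta_j^2$.

*Proof:* (a) It suffices to consider cylinder events. A past event depends on $(x_i,\xi_i)_{i\le0}$, and a future event depends on $(x_i,\xi_i)_{i\ge k-1}$. Each is invariant under reversing all of its own signs.

Condition on $x$ and sum (15) over the signs in the gap. What remains is the product of the two marginal densities and the factors from links that cross the gap. There is at most one crossing link per scale, and only indices at least $j$ occur.

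Averaging over a reversal of the future signs removes the odd-order terms in the product of these crossing factors. Every nonconstant term that remains contains an index greater than $j$. Their total absolute value is at most
$$\prod_i(1+\theta_i)\sum_{i>j}\theta_i\le4\theta_{j+1}.$$
No such term exists if at most one scale can cross.

(b) Write $\xi_a\xi_b=y_{a+1}\cdots y_b$ in (15). Changing $Z_0$ affects only the factors of intervals that contain $0$. Under $\mu_j$, its conditional law therefore depends only on letters within distance $\ell_j$. This proves the equality.

Let $E$ be the event $x_{-2}x_{-1}=x_1x_2=01$. On $E$, no occurrence of $0^s1$ or $01^s$ covers position $0$, so the links do not depend on $x_0$. The conditional log-odds of $y_0$ are then a sum of terms $\pm\log\frac{1+\theta_i}{1-\theta_i}$, one for each $s_i$-link with $a<0\le b$. These sums lie in $[-1,1]$.

Conditioning only on radius $\ell_{j-1}$ gives the same law under $\mu_j$ as under $\mu_{j-1}$. Its log-odds omit the term $i=j$. When that term is present, the two conditional probabilities of $y_0=1$ differ by at least $\theta_j/3$. Pinsker's inequality gives
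$$H^-(\mu_{j-1})-H^-(\mu_j)\ge\tfrac29\theta_j^2\Pr(E,\text{ some }s_j\text{-link has }a<0\le b).\tag{16}$$

Write $s=s_j$. Consider the $4^{s-4}$ pairs with $-2^{s-3}\le a<-2^{s-4}$ and $2^{s-4}\le b<2^{s-3}$. For each pair, the two end words and $E$ occur together with probability $4^{-(s+1)}2^{-4}$.

Condition on these letters. Any other placement of $0^s1$ or $01^s$ in $[a,b]$ that meets them is impossible, except in four cases, each of which leaves $s-1$ letters free. The expected number of extra occurrences is thus at most
$$2^{s-1}2^{-(s+1)}+4\cdot2^{1-s}\le1/2.$$
Different pairs give disjoint link events. The probability in (16) is therefore at least $2^{-15}$. ∎

### B. No Rate Is Possible

*Theorem 2:* Let $q=4$. Let $\psi_k>0$ decrease to zero, let $r_n>0$ tend to zero, and let $(T_n)$ be any sequence of estimators. There is a stationary source with $\psi(k)\le\psi_k$ for every $k\ge2$ such that
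$$\limsup_{n\to\infty}\Pr\big(|T_n(Z_1^n)-H^-(\mathbf Z)|>r_n\big)\ge\tfrac12.$$

*Proof:* We always take $\theta_{j+1}\le\psi_{\ell_j}/4$. By Lemma 5(a), all sources in the construction then satisfy the mixing bounds.

Suppose $\mu_{j-1}$ has been built. If it satisfies the conclusion, we are done. Otherwise, choose $\theta_j$. Then choose $n_j\ge j$ so large that $2r_{n_j}<2^{-18}\theta_j^2$ and
$$\mu_{j-1}\big(|T_{n_j}-H^-(\mu_{j-1})|\le r_{n_j}\big)>\tfrac12.$$
Finally, choose $s_j\ge n_j+1$, subject to the earlier constraints.

If the construction never stops, consider $\mu_\infty$. It agrees with $\mu_{j-1}$ on words of length $n_j$, and with $\mu_j$ on words of length $2\ell_j+1$. Lemma 5(b) gives
$$H^-(\mu_\infty)\le H_{\ell_j}^-(\mu_j)<H^-(\mu_{j-1})-2r_{n_j}.$$
So under $\mu_\infty$, for every $j$, the error of $T_{n_j}$ exceeds $r_{n_j}$ with probability greater than $1/2$. ∎

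*Remark 1:* A single scale gives a $1$-dependent source, since then $\psi(2)=0$. Take $\theta_1=1/8$ and $s_1>n$. The first $n$ letters are exactly independent and uniform, while $H^-\le\log4-2^{-24}$. Thus erasure entropy cannot be estimated uniformly even over $1$-dependent sources on four letters.

## VI. DISCUSSION

Theorem 1 limits what any refinement of the algorithms in [2] can achieve. On $\mathcal C(\Phi)$, asymmetric contexts, a second pass, or an entirely different method can improve the worst-case error of symmetric CTW by at most a constant factor.

Power laws for $\mathsf I(m)$ have been proposed for natural language. Hilberg's original exponent was about $1/2$ [18], and later estimates have often been larger; see [19]. For exponents in $[1/2,1)$, assumptions (2) and (3) suffice to estimate Shannon entropy uniformly. Corollary 2 shows that they do not suffice for erasure entropy, even for noisy data. This is a statement about the class of sources, and it does not show that the estimates for English in [2] are inaccurate.

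We have not identified the leading constant in Theorem 1. Its lower bound also requires $\Phi$ to grow at least like a small power, because the sources of Section III have a hidden period that costs $O(\log m)$ nats. These sources are ergodic and satisfy (3), but we do not claim that they are mixing. The exact rate for bounded $\Phi$, or under simultaneous noise and mixing assumptions, is not settled here.
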